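# The barrier parameter and convergence to the analytic center in semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Halická, de Klerk and Roos showed that the central path of a semidefinite program can miss the analytic center of the optimal set. We determine whether another barrier can repair this, for strictly feasible problems with a nonconstant objective and a nonempty bounded optimal set. For matrices of order $n\ge4$, no self-concordant barrier with a finite parameter $\nu$ can: its central paths cannot all converge to points determined by the optimal set. For $\nu\ge 2n$, the best worst-case relative distance from the limit points to the analytic center is of exact order $n^2/\nu$. For a semialgebraic cone $K$, the same impossibility holds on $K^3$ if and only if $K$ is not polyhedral.

We then give an explicit self-concordant function, with no finite parameter, whose central path converges to the analytic center for every such semidefinite program. From a central starting point it reaches relative gap $\varepsilon$ in the classical $O(\sqrt n\ln(1/\varepsilon))$ Newton steps. Our bound on the distance to the analytic center is only a power of $1/\ln(1/\mu)$, where $\mu$ is the path parameter. We show that for $n\ge4$ such slow convergence is unavoidable for monotone self-concordant functions of logarithmic growth.

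**Key words:** Semidefinite optimization, conic optimization, self-concordant barrier, central path, analytic center.

**AMS subject classification:** 90C51, 90C22, 90C25

## 1 Introduction

We begin with the problems and the barriers to be studied.

Let $K$ be a proper (closed, convex, pointed and solid) cone in a Euclidean space. A *problem over $K$* has the form
$$(P):\qquad \min\{\langle c,x\rangle : x\in\mathcal A\cap K\},$$
where $\mathcal A$ is an affine subspace. Its optimal set is $\mathcal P^*$, and $\operatorname{gap}(x)$ is $\langle c,x\rangle$ minus the optimal value. In semidefinite optimization (SDO), $K$ is the cone $S^n_+$ of positive semidefinite matrices, with interior $S^n_{++}$ and inner product $X\bullet Y=\operatorname{tr}(XY)$. All problems in this paper satisfy two assumptions.

**Assumption 1.1** *$\mathcal A$ meets $\operatorname{int}K$, and $\mathcal P^*$ is nonempty and bounded.*

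**Assumption 1.2** *The objective is not constant on $\mathcal A$.*

In SDO, Assumption 1.1 is equivalent to primal and dual strict feasibility. Assumption 1.2 places $\mathcal P^*$ in the boundary of $K$.

Let $\Omega$ be an open convex set that contains no line. A convex $C^3$ function $F$ on $\Omega$ is *self-concordant* if it tends to infinity at the boundary and
$$|F'''(x)[h,h,h]|\le 2\|h\|_x^3,\qquad\text{where }\|h\|_x^2:=F''(x)[h,h].$$
It is a *$\nu$-barrier* if also $|F'(x)h|\le\sqrt\nu\,\|h\|_x$. For $\Omega=\operatorname{int}K$, the *central path* of $F$ is
$$x(\mu)=\arg\min\{\langle c,x\rangle+\mu F(x): x\in\mathcal A\cap\operatorname{int}K\}.$$
Nesterov and Nemirovskii [16] showed that every $\nu$-barrier gives a method with $O(\sqrt\nu\ln(1/\varepsilon))$ Newton steps. The standard choice in SDO is the $n$-barrier $-\ln\det X$.

We call $F$ *geometric* if its central path converges as $\mu\downarrow0$ for every problem over $K$, and problems with the same optimal set have the same limit.

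In linear optimization the logarithmic barrier is geometric, because the limit is the analytic center of $\mathcal P^*$ ([13], [19]). The same statement for SDO was claimed in [8]. It holds under strict complementarity ([11], [12]; see [5] for homogeneous cones), but Halická, de Klerk and Roos [9] showed that it fails in general. In [10] they identified the limit as the analytic center of a subset of $\mathcal P^*$. That subset is defined through the path itself, and they asked whether a geometrical characterization is possible.

Further descriptions of the limit and of the approach to it are given in [20], [6], [2] and [14], and a similar failure for a facial reduction path is shown in [21]. These papers concern $-\ln\det X$ and closely related paths. For regularizers that remain finite on the boundary, such as the entropy, the limit is the minimizer of the regularizer on $\mathcal P^*$ [7]. Such functions are not self-concordant, and without strict convexity on the boundary their paths may diverge [4].

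In this paper we ask whether the failure belongs to the barrier or to the cone. Our main results are the following.

- For $n\ge4$, no $\nu$-barrier on $S^n_+$ is geometric. No symmetry, homogeneity or algebraic structure is assumed of the barrier. For a semialgebraic cone $K$, the cone $K^3$ has a geometric $\nu$-barrier for some $\nu$ exactly when $K$ is polyhedral (Sections 3 and 4).
- The function
$$\Phi(X)=-\ln\det X-\sum_{i=1}^\infty\ln\det\left(2^{-i}X+(\det X)^{1/(10ni^2)}I\right)\tag{1}$$
is self-concordant, and its central path converges to the analytic center for every problem over $S^n_+$. If $I$ lies on the classical central path, the classical iteration bound for reducing the gap is retained. A variant gives a geometric self-concordant function on every proper cone (Sections 5 and 6).
- For $n\ge4$ and $\nu\ge2n$, the best $\nu$-barrier on $S^n_+$ misses the analytic center by a worst-case relative distance between $n^2/(32\nu)$ and $n^2/\nu$. For $n\ge4$, monotone self-concordant functions of logarithmic growth, such as (1), approach the analytic center at best at a logarithmic rate in the worst case (Section 7).

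Two earlier results are close in spirit to the first item. Pauwels [18] showed that a continuous Legendre function on a compact domain can be a Bregman function only if the domain is a polytope. Allamigeon, Gaubert and Vandame [1] obtained a lower bound valid for all barriers by showing that their paths agree on a logarithmic scale. We also compare barriers on that scale.

## 2 Preliminaries

We use the following standard facts ([16, Chapter 2], [15, Chapter 5]). Let $F$ be self-concordant on $\Omega$, and let $x\in\Omega$ and $y\in\operatorname{cl}\Omega$.

- **(S1)** If $\|h\|_x<1$, then $x+h\in\Omega$, and each of the norms $\|\cdot\|_x$, $\|\cdot\|_{x+h}$ is at least $1-\|h\|_x$ times the other.
- **(S2)** If $F$ is nonincreasing along a recession direction $h$ of $\Omega$, then $-F'(x)h\ge\|h\|_x$. A $\nu$-barrier is nonincreasing along every recession direction.
- **(S3)** For a $\nu$-barrier, $\nu\ge1$ and $F'(x)(y-x)\le\nu$.
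- **(S4)** For a $\nu$-barrier, $F'(x)(y-x)\ge0$ implies $\|y-x\|_x\le3\nu$.
- **(S5)** If the Newton decrement $\lambda=\|F'(x)\|_x^*$ is less than 1, then $F$ has a minimizer $x^*$ with $\|x^*-x\|_x\le\lambda/(1-\lambda)$. After a full Newton step the decrement is at most $\lambda^2/(1-\lambda)^2$.

Write $|\cdot|$ for the Euclidean norm. For a $\nu$-barrier, (S3) and (S4) give
$$F((1-s)y+sx)\le F(x)+\nu\ln(1/s)\qquad(0<s\le1),\tag{2}$$
$$|F'(x)|\le\nu/R,\qquad \|h\|_x\le3\nu|h|/R,\qquad R=\operatorname{dist}(x,\partial\Omega).\tag{3}$$
The gradient bound in (3) uses only (S3).

Let $F$ be any self-concordant function, $x+h\in\Omega$, and $x+Th\notin\Omega$ with $T>1$. By (S1), the second derivative of $s\mapsto F(x+sh)$ is at least $(T-s)^{-2}$. Hence
$$F(x+h)\ge F(x)+F'(x)h-\ln(1-1/T)-1/T.\tag{4}$$
Fixing $x$ in (4), we obtain
$$F\ge-\ln\operatorname{dist}(\cdot,\partial\Omega)-O(1)\quad\text{on bounded subsets of }\Omega.\tag{5}$$
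If $\Omega=\operatorname{int}K$, the unit ball of $\|\cdot\|_x$ about $x$ lies in $K\cap(2x-K)$. So $F$ is strongly convex on bounded convex subsets of $\operatorname{int}K$.

Since $\mathcal P^*$ is bounded, the gap grows linearly at infinity on the feasible set. Since $F$ has an affine minorant, $x(\mu)$ exists for small $\mu$ and stays bounded as $\mu\downarrow0$. Its gap is positive, continuous and nondecreasing in $\mu$, and tends to zero. Consequently, for small $\varepsilon$, the minimizer of $F$ among feasible points with gap $\varepsilon$ is a point $x(\mu)$, and $\mu\to0$ as $\varepsilon\to0$. The optimality condition gives
$$F'(x(\mu))(y-x(\mu))=\operatorname{gap}(x(\mu))/\mu>0\qquad(y\in\mathcal P^*).\tag{6}$$

**Lemma 2.1** *Let $F$ be a $\nu$-barrier on $K$, and let $x_j\in\operatorname{int}K$ converge to $\bar x\in\mathcal P^*$. Suppose that every $y\in\mathcal P^*$ is a limit of points $y_j\in K$ with $F'(x_j)(y_j-x_j)\ge0$. Then $\bar x\in\operatorname{ri}\mathcal P^*$.*

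**Proof:** By (S4) and (S1), $x_j-(y_j-x_j)/(3\nu)\in K$. Thus $\bar x-(y-\bar x)/(3\nu)$ lies in $K\cap\operatorname{aff}\mathcal P^*=\mathcal P^*$. So every segment in $\mathcal P^*$ that ends at $\bar x$ can be prolonged. $\square$

In SDO we may choose an orthonormal basis in which all optimal matrices have the form $X_B\oplus0$, with $X_B\succ0$ on $\operatorname{ri}\mathcal P^*$. The *analytic center* $X^a$ is the maximizer of $\det X_B$ over $\mathcal P^*$. Congruence transformations map analytic centers to analytic centers.

## 3 Two problems with the same optimal set

In this section we construct two families of problems whose central paths no $\nu$-barrier can reconcile. They are modelled on Example 1 of [10].

Fix $r\ge2$ and $k\ge1$, and let $U\subset\mathbb R^2$ be the open unit disc or the square $(-1,1)^2$. Put
$$\Omega=\left\{(t,u,\tau)\in\mathbb R^r\times\mathbb R^2\times\mathbb R^k:\ t>0,\ \tau>0,\ \left(u_1/\sqrt{t_1},\,u_2/\sqrt{t_2}\right)\in U\right\}.$$
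This set is convex and contains no line. We say that $K$ *contains an $(r,k)$-model* if there is a linear injection $\iota(t,u,\tau,z)$, with $z\in\mathbb R$, that has two properties.

- **(M1)** On $\iota^{-1}(K)$ we have $t,\tau,z\ge0$. Its points with $z=0$ are exactly the points $(t,0,\tau,0)$ with $t,\tau\ge0$.
- **(M2)** Let $\Omega_\varepsilon=\{(t,u,\tau):\iota(t,\sqrt\varepsilon u,\sqrt\varepsilon\tau,\varepsilon)\in\operatorname{int}K\}$. Each compact subset of $\Omega$ lies in $\Omega_\varepsilon$ for small $\varepsilon>0$. Each point outside $\operatorname{cl}\Omega$ lies outside $\Omega_\varepsilon$ for small $\varepsilon>0$.

For $\alpha\in\mathbb R^r$ and $i\in\{1,2\}$, the problem $P_i(\alpha)$ minimizes $z$ subject to $\iota(t,u,\tau,z)\in K$ and
$$\sum_{j=1}^r\exp(\alpha_j)\,t_j=1,\qquad u_{3-i}=0,\qquad \tau_1=\dots=\tau_k=u_i.\tag{7}$$
Both problems satisfy our assumptions. By (M1) they have the same optimal set, namely the simplex on which $u$, $\tau$ and $z$ vanish. Its barycentric coordinates are $\exp(\alpha_j)t_j$. Let $S_i(\alpha)$ be the bounded set of points of $\Omega$ that satisfy (7).

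In the rest of this section, $F$ is an arbitrary $\nu$-barrier on a cone that contains an $(r,k)$-model.

**Lemma 3.1** *There is a strictly convex $C^1$ function $G$ on $\Omega$ that satisfies (S3) and*
$$-t_j\,\partial G/\partial t_j\ge1,\qquad-\tau_j\,\partial G/\partial\tau_j\ge1\qquad\text{for all }j.\tag{8}$$
*For every $i$ and $\alpha$ it has a unique minimizer $(t,u,\tau)$ on $S_i(\alpha)$, and $\iota(t,0,0,0)$ is a limit point of the central path of $P_i(\alpha)$.*

**Proof:** The function $G_\varepsilon(t,u,\tau)=F(\iota(t,\sqrt\varepsilon u,\sqrt\varepsilon\tau,\varepsilon))$ is a $\nu$-barrier on $\Omega_\varepsilon$. By (3), its gradient and Hessian are bounded on compact subsets of $\Omega$, uniformly for small $\varepsilon$. After subtracting constants, a subsequence therefore converges, together with its gradients, locally uniformly to a convex $C^1$ function $G$.

Property (S3) passes to the limit, and so does (4), by the second part of (M2). Every line leaves $\operatorname{cl}\Omega$ in at least one direction, so (4) shows that $G$ is not affine on any segment. It also gives (5) for $G$. Hence $G$ has a unique minimizer on $S_i(\alpha)$.

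Let $x\in\Omega_\varepsilon$, and let $h$ be obtained from $x$ by setting all coordinates except $t_j$ to zero. By (M1), $h$ is a recession direction of $\Omega_\varepsilon$ and $x-h\notin\Omega_\varepsilon$. Thus $-G_\varepsilon'(x)h\ge\|h\|_x\ge1$ by (S2) and (S1). The same applies to $\tau_j$, and (8) follows.

By convexity and local uniform convergence, the minimizers of $G_\varepsilon$ subject to (7) converge along the subsequence to that of $G$. They correspond to the central points of $P_i(\alpha)$ with gap $\varepsilon$. This proves the last claim. $\square$

Let $v_i(\alpha)=\min\{G(x):x\in S_i(\alpha)\}$. Denote the barycentric coordinates of the limit points in Lemma 3.1 by $p(\alpha)$ for $i=1$ and by $q(\alpha)$ for $i=2$.

**Lemma 3.2**

*(a) The functions $v_i$ are $C^1$, with $\nabla v_1=\lambda_1p$ and $\nabla v_2=\lambda_2q$, where $0<\lambda_i(\alpha)\le\nu$. All their partial derivatives are at least 1.*

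*(b) There is a constant $C$ such that*
$$v_1(\alpha)-v_2(\alpha)\ge\frac k2(\alpha_1-\alpha_2)-C\qquad\text{whenever }\alpha_1\ge\alpha_2 .$$

**Proof:** Let $L_{i,\alpha}$ multiply $t_j$ by $\exp(-\alpha_j)$, $u_j$ by $\exp(-\alpha_j/2)$, and $\tau$ by $\exp(-\alpha_i/2)$. This is a linear automorphism of $\Omega$ that maps $S_i(0)$ onto $S_i(\alpha)$. Hence
$$v_i(\alpha)=\min\{G(L_{i,\alpha}x):x\in S_i(0)\}.\tag{9}$$

(a) At the minimizer $x=(t,u,\tau)$ on $S_i(\alpha)$ we have $-\partial G/\partial t_j=\lambda_i\exp(\alpha_j)$ for a multiplier $\lambda_i$, and $G'(x)(0,u,\tau)=0$. Therefore $\lambda_i=-G'(x)x\le\nu$, by (S3) with $y=0$.

The minimizer in (9) is unique and, by convexity, continuous in $\alpha$. So $v_i$ is $C^1$, and its derivative is obtained by differentiating (9) with the minimizer held fixed. The variables $u,\tau$ contribute a multiple of $G'(x)(0,u,\tau)=0$. Thus $\partial v_i/\partial\alpha_j=-t_j\,\partial G/\partial t_j$, and (a) follows from (8).

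(b) Let $x_0=(\mathbf 1,0,\mathbf 1)$, where $\mathbf 1$ is a vector of ones. The functions $G\circ L_{i,\alpha}$ satisfy (S3) on $\Omega$. Their gradients therefore obey (3), uniformly in $\alpha$. It follows that
$$|v_i(\alpha)-G(L_{i,\alpha}x_0)|\le C/2$$
for some $C$ independent of $\alpha$. For the upper bound on $v_i$, integrate from $x_0$ to a fixed point of $S_i(0)$. For the lower bound, use the tangent plane at $x_0$ and the boundedness of $S_i(0)$.

The points $L_{1,\alpha}x_0$ and $L_{2,\alpha}x_0$ differ only in $\tau$, which equals $\exp(-\alpha_1/2)\mathbf 1$ and $\exp(-\alpha_2/2)\mathbf 1$ respectively. By (8), the value of $G$ at the first exceeds that at the second by at least $k(\alpha_1-\alpha_2)/2$. $\square$

If the two limit points always coincided, $v_1$ and $v_2$ would have the same level sets. Part (b) rules this out, in the following quantitative form.

**Lemma 3.3** *One has*
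$$\sup_{\alpha}\ \frac{p_1q_2-p_2q_1}{q_1+q_2}\ \ge\ \frac{k}{2\nu}.$$

**Proof:** By Lemma 3.2(a), the equation $v_2(\alpha(s))=v_2(0)$ defines a $C^1$ curve $\alpha(s)=(s,\beta(s),0,\dots,0)$ for all $s\ge0$. Here $\beta(0)=0$ and $\beta'=-q_1/q_2$. Along the curve,
$$\frac{dv_1}{ds}=\lambda_1\frac{p_1q_2-p_2q_1}{q_2},\qquad\frac{d(s-\beta)}{ds}=\frac{q_1+q_2}{q_2}.$$
If the supremum is at most $\theta\ge0$, then $v_1(\alpha(s))\le v_1(0)+\nu\theta(s-\beta(s))$. Lemma 3.2(b) gives $v_1(\alpha(s))\ge v_2(0)+\frac k2(s-\beta(s))-C$. Letting $s\to\infty$ yields $\nu\theta\ge k/2$. $\square$

## 4 Cones without a geometric barrier

In this section we apply Lemma 3.3, first to SDO and then to general cones.

For $n=r+1+k$, the cone $S^n_+$ contains the $(r,k)$-model
$$\iota(t,u,\tau,z)=\begin{bmatrix}\operatorname{Diag}(t)&\bar u&0\\ \bar u^T&z&0\\0&0&\operatorname{Diag}(\tau)\end{bmatrix},\qquad\bar u=(u_1,u_2,0,\dots,0)^T.\tag{10}$$
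By the Schur complement, $\Omega_\varepsilon=\Omega$ for every $\varepsilon$, with $U$ the disc.

**Theorem 4.1** *Let $n\ge4$, let $F$ be any $\nu$-barrier on $S^n_+$, and let $0<\theta<(n-3)/(2\nu)$. There are two problems over $S^n_+$ with the following properties.*

*(i) They have the same objective, the same optimal set, which is a segment, and the same unique dual optimal slack matrix.*

*(ii) A limit point of one central path and a limit point of the other are at distance at least $\theta$ times the length of the segment.*

**Proof:** Take $r=2$ and $k=n-3$ in (10). The quotient in Lemma 3.3 is then $p_1-q_1$, which gives (ii) for a suitable $\alpha$.

It remains to identify the dual solution. Let $C$ be the matrix with $C\bullet X=X_{33}$. A dual optimal slack $Z\succeq0$ is complementary to $\mathcal P^*$, so its first two rows vanish. Moreover, $Z-C$ is orthogonal to the directions of $\mathcal A$. The direction that increases $u_i$ and $\tau$ shows that the last diagonal block of $Z$ has zero trace. The direction that increases $z$ gives $Z_{33}=1$. Hence $Z=C$ in both problems. $\square$

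**Corollary 4.1** *The cone $S^n_+$ has a geometric $\nu$-barrier for some $\nu$ if and only if $n\le3$.*

**Proof:** By Theorem 4.1 it suffices to show that $-\ln\det X$ is geometric for $n\le3$. Under strict complementarity its path converges to $X^a$ ([11], [12]). Otherwise the maximal primal and dual optimal ranks add up to at most 2. The dual rank is positive by Assumption 1.2. So $\mathcal P^*$ is a bounded intersection of a ray with an affine subspace, and hence a point. $\square$

**Example 1:** Take $F=-\ln\det X$, $r=2$ and the problem $P_1(0)$. Then $\det X=t_2(t_1z-u_1^2)u_1^k$. Its maximum over $u_1$ is a constant times $t_2(t_1z)^{1+k/2}$, so $t_1=(k+2)/(k+4)$ along the whole path. For $k=1$ this is the value $3/5$ found in [10]. For $P_2(0)$ we get $t_1=2/(k+4)$. The difference is $(n-3)/(n+1)$, while Theorem 4.1 forces a difference of essentially $(n-3)/(2n)$ on every $n$-barrier. $\square$

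We call $K$ *curved* if some three-dimensional subspace meets $\operatorname{int}K$ and cuts out of $K$ a cone $\{(t,y,z):t\ge0,\ (y,z)\in tD\}$ of the following kind. The set $D\subset\mathbb R^2$ is compact and convex, and near the origin it is the epigraph of a function $y^2+o(y^2)$.

This holds whenever a planar section through the interior of a base of $K$ has a smooth boundary point of positive curvature. Second-order cones of dimension at least 3 and the exponential cone are examples.

**Theorem 4.2**

*(a) If $K_1$ and $K_2$ are curved and $K_3\ne\{0\}$ is a proper cone, then no $\nu$-barrier on $K_1\times K_2\times K_3$ is geometric.*

*(b) A semialgebraic proper cone $K$ is polyhedral if and only if $K^3$ has a geometric $\nu$-barrier for some $\nu$.*

**Proof:** (a) Choose $e\in\operatorname{int}K_3$. In the coordinates of the definition, put
$$\iota(t,u,\tau,z)=\big((t_1,u_1,z),\ (t_2,u_2,z),\ \tau e\big).$$
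By convexity, each set $D$ lies in $\{z\ge0\}$ and meets $\{z=0\}$ only at the origin. This gives (M1). For $t,\tau>0$, membership in $\Omega_\varepsilon$ reads $u_j^2+o(1)<t_j$ for $j=1,2$, locally uniformly as $\varepsilon\downarrow0$. This gives (M2), with $U$ the square. By Lemma 3.3, $p(\alpha)\ne q(\alpha)$ for some $\alpha$.

(b) If $K$ is polyhedral, the logarithmic barrier of $K^3$ is geometric ([13], [19]). For the converse, we show that a non-polyhedral semialgebraic cone is curved.

The boundary of a compact base of $K$ is a finite union of connected smooth manifolds [3, Chapter 9], and the hypersurfaces among them have dense union. If all these hypersurfaces were flat, the boundary would lie in finitely many hyperplanes and the base would be a polytope. So at some smooth boundary point a tangent direction has positive curvature. The plane through this tangent line and an interior point gives the required section. $\square$

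## 5 A modified barrier

Example 1 shows that the vanishing eigenvalues exert a bounded force along the optimal set. A shifted barrier $-\ln\det(X+\delta I)$ hardly feels eigenvalues much smaller than $\delta$. In this section we add many shifted barriers, with shifts that tend to zero slowly at the boundary.

Let $F$ be a $\nu$-barrier on $K$ that is logarithmically homogeneous, that is, $F(sx)=F(x)-\nu\ln s$. Every proper cone has one [16]. Fix $e\in\operatorname{int}K$ and normalize $F(e)=0$.

The next lemma is an instance of the composition rule of Nesterov and Nemirovskii ([16, Section 5.1], [15, Section 5.4]). We include the argument because we also need formula (11).

**Lemma 5.1** *Let $b\ge0$. For $i=1,\dots,N$ let $M_i\ge1$, $a_i>0$ and $0<\gamma_i\le1/(10\nu)$, and put*
$$A_i(x)=a_i(x+be)+\exp(-\gamma_iF(x))\,e.$$
*Then $\Psi=F+\sum_iM_i\,F\circ A_i$ is a barrier on $K$ with parameter $\nu(1+\sum_iM_i)$.*

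**Proof:** Fix $x$ and $h$, let primes denote derivatives in the direction $h$, and put $p=\|h\|_x$. For $\xi=\exp(-\gamma F)$ with $\gamma\nu\le1/10$, we have
$$-\xi''=\gamma\xi\left(p^2-\gamma F'^2\right)\ge0.9\,\gamma\xi p^2,$$
$$|\xi'''|=\gamma\xi\left|F'''-3\gamma F'p^2+\gamma^2F'^3\right|\le2.31\,\gamma\xi p^3\le-3p\,\xi''.$$

The function $B(y_1,\dots,y_N)=\sum_iM_iF(y_i)$ is a barrier on $K^N$ with parameter $\nu\sum_iM_i$. Let $A=(A_1,\dots,A_N)$, let $q$ be the local $B$-norm of $A'$, and put $s=B'(A)A''$. Since $-A''\in K^N$, (S2) shows that $s$ is at least the local norm of $A''$. The bound on $\xi'''$ gives $|B'(A)A'''|\le3ps$. Hence
$$\Psi''=p^2+q^2+s,\qquad s\ge0,\tag{11}$$
$$|\Psi'''|\le2p^3+2q^3+3(p+q)s.$$
If $h$ is scaled so that $\Psi''=1$, the last bound equals $3(p+q)-(p+q)^3\le2$.

The parameter follows from $|\Psi'|\le\sqrt\nu\,p+(\nu\sum_iM_i)^{1/2}q$ and the Cauchy–Schwarz inequality. Near a boundary point each $A_i$ is bounded, so $F\circ A_i$ is bounded below and $\Psi\to\infty$. $\square$

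Now let $b\in\{0,1\}$ and $\gamma_i=1/(10\nu i^2)$, and define
$$\Phi(x)=F(x)+\sum_{i=1}^\infty F\left(2^{-i}(x+be)+\exp(-\gamma_iF(x))\,e\right).\tag{12}$$
For $F=-\ln\det$, $e=I$ and $b=0$, this is (1). We write
$$s_i(x)=2^i\exp(-\gamma_iF(x)),\qquad\delta_i=b+s_i,\qquad\Gamma=\nu\sum_i\gamma_i<\tfrac16 .$$
Up to a constant, the $i$-th term of (12) is $F(x+\delta_i(x)e)$.

**Lemma 5.2** *The function $\Phi$ is self-concordant and nonincreasing along $K$, and its central path exists for all $\mu>0$. Moreover,*
$$\Phi\le(1+\Gamma)F,\qquad \Phi(x)\ge F(x)+F'(e)(x+e)\ \text{ if }F(x)\ge0,\tag{13}$$
$$\Phi'(x)=\kappa(x)F'(x)+\sum_iF'(x+\delta_ie),\qquad1\le\kappa(x)\le1+\Gamma.\tag{14}$$

**Proof:** On compact subsets of $\operatorname{int}K$, the argument of the $i$-th term differs from the constant $e$ by $O(i^{-2})$ in the $C^3$ norm. So the series converges in $C^3$, and convexity and the self-concordance inequality are inherited from Lemma 5.1. Each term is nonincreasing along $K$, because $F$ is.

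The $i$-th term is at most $F(\exp(-\gamma_iF(x))e)=\nu\gamma_iF(x)$. If $F(x)\ge0$, it is at least $F(e+2^{-i}(x+e))\ge2^{-i}F'(e)(x+e)$. This proves (13), and shows that $\Phi\to\infty$ at the boundary.

Differentiation gives (14) with $\kappa=1-\sum_i\gamma_iF'(x+\delta_ie)(s_ie)$. By (S2) and (S3), $0\le-F'(x+\delta_ie)(s_ie)\le\nu$, which gives the bounds on $\kappa$.

Finally, for large $R$,
$$\Phi(Re)\ge-(1+\Gamma)\nu\ln R-\nu\sum_i\ln\left(1+2^{-i}(R+1)\right)\ge-O(\ln^2R).$$
By monotonicity, $\Phi(x)\ge-O(\ln^2|x|)$ for large $|x|$. The gap grows linearly, so $x(\mu)$ exists for every $\mu>0$. $\square$

## 6 Convergence to the analytic center

In this section we find the limit of the central path of $\Phi$ and count the Newton steps needed to follow it. We work under the following assumption.

**Assumption 6.1** *Either $b=0$ and both $K$ and $F'$ are semialgebraic, or $b=1$.*

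For $\delta>0$, let $y_\delta$ be the minimizer of $F(y+\delta e)$ over $y\in\mathcal P^*$. It depends on the problem only through $\mathcal P^*$.

**Lemma 6.1** *Let Assumption 6.1 hold. If $b=0$, the limit $y_0=\lim_{\delta\downarrow0}y_\delta$ exists, and for the standard barrier of SDO it is the analytic center. In both cases there is $a>0$ such that, for $0<s\le1$ and $\delta=b+s$,*
$$|y_\delta-y_b|=O(s^a),\qquad F(y_b+\delta e)-F(y_\delta+\delta e)=O(s^a).$$

**Proof:** For $b=1$, $F$ is smooth and strongly convex on the compact set $\mathcal P^*+[1,2]e$. Both estimates then hold with $a=1$.

Let $b=0$. The point $y_\delta$ is determined by the inequalities $F'(y_\delta+\delta e)(y-y_\delta)\ge0$ for $y\in\mathcal P^*$. It is therefore a bounded semialgebraic function of $\delta$. Its Puiseux expansion gives the limit and the first estimate [3].

By Lemma 2.1, $\mathcal P^*$ contains a relative ball of some radius $R$ about $y_0$. By (S3), $F'(y_0+\delta e)h\le\nu|h|/R$ for every $h$ parallel to $\mathcal P^*$. Taking $h=y_0-y_\delta$ and using convexity gives the second estimate.

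In SDO we may take $e=I$ after a congruence. Then $y_\delta$ maximizes $\det(X_B+\delta I)$, which converges uniformly on $\mathcal P^*$ to $\det X_B$. Hence $y_0=X^a$. $\square$

**Theorem 6.1** *Under Assumption 6.1, the central path of $\Phi$ converges to $y_b$ for every problem over $K$. If $b=0$, then*
$$|x(\mu)-y_0|=O\left((\ln(1/\mu))^{-1/6}\right),$$
*with a constant that depends on the problem. In particular, every proper cone has a geometric self-concordant function, and the central path of (1) converges to the analytic center for every problem over $S^n_+$.*

**Proof:** Write $x=x(\mu)$ and $\ell=\ln(1/\mu)$, and let $x^0$ be strictly feasible. Comparing $x$ with $(1-\mu)y_b+\mu x^0$, and using (13) and (2), we get for $\mu\le1$
$$\operatorname{gap}(x)/\mu+\Phi(x)\le\operatorname{gap}(x^0)+(1+\Gamma)\left(F(x^0)+\nu\ell\right).\tag{15}$$
As $\mu\downarrow0$, the point $x$ approaches $\mathcal P^*\subset\partial K$, so $F(x)\to\infty$. By (13) and (15), for small $\mu$,
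$$\operatorname{gap}(x)=O(\mu\ell),\qquad0\le F(x)\le2\nu\ell.$$
In particular $s_{i+1}\ge2s_i$. Let $y$ be the point of $\mathcal P^*$ nearest to $x$, and put $d=|x-y|$. Then $d\to0$.

If $b=0$, the Łojasiewicz inequality [3, Section 2.6] bounds $d$ by a constant times a positive power of the gap. Thus $d\le\mu^\vartheta$ for some $\vartheta>0$ and all small $\mu$. Choose $i_0$ with $5i_0^2\vartheta\ge1$. Since $s_i\ge2^i\mu^{1/(5i^2)}$, we have
$$d/\delta_i\le2^{-i}\qquad(i\ge i_0).\tag{16}$$
If $b=1$, put $i_0=1$ and note that $d/\delta_i\le d$.

Let $T_i=F'(x+\delta_ie)(y_b-x)$. By (6) applied to $\Phi$, together with (14) and (S3),
$$\sum_iT_i\ge-2\nu.\tag{17}$$
We bound the terms from above in three ranges.

*Terms with $i<i_0$.* Here $T_i\le\nu$ by (S3).

*Terms with $i\ge i_0$ and $s_i>1$.* By (S2), monotonicity of the gradient and homogeneity,
$$T_i\le-F'(x+\delta_ie)x\le-F'(\delta_ie)x=O(1/s_i).$$
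Since the $s_i$ grow at least geometrically, these bounds add up to $O(1)$.

*Terms with $i\in J:=\{i\ge i_0:s_i\le1\}$.* The point $y+\delta_ie$ has distance at least a constant times $\delta_i$ from $\partial K$. By convexity and (3),
$$T_i\le F(y_b+\delta_ie)-F(x+\delta_ie)\le F(y_b+\delta_ie)-F(y+\delta_ie)+O(d/\delta_i).$$
Strong convexity gives $F(y+\delta_ie)\ge F(y_{\delta_i}+\delta_ie)+m|y-y_{\delta_i}|^2$, with $m>0$ independent of $i$ and $\mu$. Lemma 6.1 now yields
$$T_i\le-m|y-y_b|^2+O(s_i^a+d/\delta_i).$$

Since $\sum_{i\in J}s_i^a=O(1)$, inequality (17) gives
$$|J|\,|y-y_b|^2=O\Big(1+\sum_{i\in J}d/\delta_i\Big).$$
The condition $s_i\le1$ is equivalent to $i^3\le F(x)/(10\nu\ln2)$, so $|J|\to\infty$.

For $b=1$ we conclude that $|y-y_b|^2=O(1/|J|+d)\to0$. For $b=0$, (16) gives $|y-y_0|^2=O(1/|J|)$. Moreover $F(x)\ge\vartheta\ell-O(1)$ by (5), so $|J|$ is at least a constant times $\ell^{1/3}$. $\square$

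Theorems 4.1 and 6.1 show that (1) has no finite parameter for $n\ge4$, so the usual complexity theorem does not apply to it. We use instead the length estimate of Nesterov and Nemirovski [17], which needs only the growth of $\Phi$ along the path.

Suppose that $e$ is the $\mu_0$-center of $(P)$ for the original barrier $F$. In SDO, any given point of the classical central path can be moved to $e=I$ by a congruence. By (14), $\Phi'(e)=\kappa_0F'(e)$ with $1\le\kappa_0\le3$. After replacing $c$ by $\kappa_0c/\mu_0$, the point $e$ is therefore the center for $\Phi$ at $\mu=1$.

Let $\|c\|_x^*$ be the dual local norm of $c$ for the restriction of $\Phi$ to $\mathcal A$. Start from $x_0=e$ and $\eta_0=1$, and put
$$\eta_{j+1}=\eta_j+\frac{5}{36\,\|c\|^*_{x_j}}.$$
Let $x_{j+1}$ result from one full Newton step at $x_j$ for $\eta_{j+1}\langle c,\cdot\rangle+\Phi$ on $\mathcal A$.

**Theorem 6.2** *Let Assumption 6.1 hold, and let $e$ be the $\mu_0$-center for $F$. For $0<\varepsilon\le1/2$, the gap of the original objective is at most $\varepsilon\nu\mu_0$ after $O(\sqrt\nu\ln(1/\varepsilon))$ steps, with an absolute constant. The iterates $x_j$ converge to $y_b$.*

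**Proof:** Write $z(\eta)=x(1/\eta)$ and $V(\eta)=\eta\operatorname{gap}(z(\eta))+\Phi(z(\eta))$. By (6) and (S3), $\operatorname{gap}(e)\le3\nu$. From (12), $\Phi(e)\ge-2\nu$. From (15) with $x^0=e$, we have $V(\eta)\le\operatorname{gap}(e)+2\nu\ln\eta$.

The function $V$ is concave, with derivative $\operatorname{gap}(z(\eta))$. Hence, for $\eta>1$,
$$\operatorname{gap}(z(\eta))\le\frac{2\nu(1+\ln\eta)}{\eta-1},\qquad\Phi(z(\eta))-\Phi(e)\le\nu(5+2\ln\eta).\tag{18}$$
Differentiating the optimality condition gives $d\Phi(z(\eta))/d\eta=\eta(\|c\|^*_{z(\eta)})^2$. By the Cauchy–Schwarz inequality,
$$\int_1^\eta\|c\|^*_{z(s)}\,ds\le\sqrt{\nu(5+2\ln\eta)\ln\eta}\le\sqrt{2\nu}\,(2+\ln\eta).\tag{19}$$

Suppose that the decrement at $x_j$ for $\eta_j$ is at most $1/9$, as it is for $j=0$. It is then at most $1/4$ for every $\eta\in[\eta_j,\eta_{j+1}]$. By (S5), the bound $1/9$ is restored at $x_{j+1}$, and $\|z(\eta)-x_j\|_{x_j}\le1/3$ on that interval. By (S1), each step therefore adds at least $\frac23\cdot\frac5{36}$ to the integral in (19). This gives
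$$\ln\eta_j\ge\frac{j}{16\sqrt\nu}-2.$$

Put $z=z(\eta_j)$ and $h=x_j-z$. By (S5) and (S1), $\|h\|_z\le1/7$. Also $\|c\|_z^*\le\operatorname{gap}(z)$ by (S1). Thus $\operatorname{gap}(x_j)\le\frac87\operatorname{gap}(z)$, and (18) gives the iteration bound.

It remains to show that $h\to0$. Let $p$ be the $F$-norm of $h$ at $z$, and let $q_i$ be the $F$-norm of $h+(s_i'(z)h)e$ at $z+\delta_ie$. By (11) and homogeneity, $p^2+\sum_iq_i^2\le1/49$.

We have $|s_i'(z)h|\le\gamma_i\sqrt\nu\,ps_i$, and the $F$-norm of $s_ie$ at $z+\delta_ie$ is at most $\nu$. So the $F$-norm of $h$ at $z+\delta_ie$ is at most $q_i+\sqrt\nu\,p/i^2$. For $i$ in the set $J$ of the previous proof, this norm is at least a fixed multiple of $|h|$. Squaring and summing gives $|J|\,|h|^2=O(1)$, so $h\to0$. $\square$

## 7 The cost of approaching the analytic center

In this section we return to SDO. We first determine how close a finite parameter can bring the limit to the analytic center. We then show that exact convergence must be slow for functions like (1).

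For a barrier $F$ on $S^n_+$, let $\rho(F)$ be the infimum of all $\rho\ge0$ such that
$$(1+\rho)^{-1}X^a\preceq\bar X\preceq(1+\rho)X^a\tag{20}$$
for every problem and every limit point $\bar X$ of its central path.

**Theorem 7.1** *Let $n\ge4$.*

*(a) Every $\nu$-barrier $F$ on $S^n_+$ has $\rho(F)\ge n^2/(32\nu)$.*

*(b) For $\nu\ge2n$, put $M=\nu/n-1$ and $\gamma=2^{-n-1}/\nu$. Then*
$$\Psi(X)=-\ln\det X-M\ln\det\left(X+(\det X)^\gamma I\right)$$
*is a $\nu$-barrier with $\rho(\Psi)\le n^2/\nu$.*

**Proof:** (a) Use (10) with $r=\lceil(n-1)/2\rceil$ and $k=\lfloor(n-1)/2\rfloor$, so that $rk\ge n^2/8$. All barycentric coordinates of the analytic center of the optimal simplex equal $1/r$. If (20) holds and $\omega=1+\rho$, then all $p_j$ and $q_j$ lie in $[1/(\omega r),\,\omega/r]$. Therefore
$$\frac{p_1q_2-p_2q_1}{q_1+q_2}\le\frac1r\cdot\frac{\omega^3-\omega^{-1}}{1+\omega^2}=\frac{\omega-\omega^{-1}}r\le\frac{2\rho}r.$$
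Lemma 3.3 gives $\rho\ge rk/(4\nu)$.

(b) By Lemma 5.1, $\Psi$ is a $\nu$-barrier. Let $X=X(\mu)\to\bar X$ along a sequence, and put $\delta=(\det X)^\gamma$, which tends to zero. By Lemma 2.1 and (6), $\bar X_B\succ0$. Let $r$ be the order of this block. We may assume $r\ge1$, since otherwise $\mathcal P^*=\{0\}$. We have
$$-\nabla\Psi(X)=\kappa X^{-1}+M(X+\delta I)^{-1},\qquad1\le\kappa\le1+\gamma\nu\le\frac n{n-1}.$$

Sturm's error bound [22] states that bounded feasible points have distance $O(\operatorname{gap}^{2^{-n}})$ from $\mathcal P^*$. Here $\operatorname{gap}(X)\le\nu\mu$, by (6) and (S3). The comparison used for (15) gives $-\ln\det X\le\Psi(X)+O(1)\le\nu\ln(1/\mu)+O(1)$. So $\delta$ is at least a constant times $\mu^{2^{-n-1}}$.

It follows that the optimal matrix $Y$ nearest to $X$ satisfies $|X-Y|=o(\delta)$. Hence $(X+\delta I)^{-1}$ lies between $(1\pm o(1))(Y+\delta I)^{-1}$ in the semidefinite order. Consequently
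$$\left((X+\delta I)^{-1}\right)_B\to\bar X_B^{-1},\qquad(X+\delta I)^{-1}\bullet X=n-\delta\operatorname{tr}(X+\delta I)^{-1}\to r.$$

Now (6) with $y=\bar X$ gives $X^{-1}\bullet\bar X\le n+o(1)$. Along a subsequence, $\kappa$ converges and $(X^{-1})_B\to W$, where $W\succeq\bar X_B^{-1}$ and $W\bullet\bar X_B\le n$. By (6) we also have $\Psi'(X)(X^a-\bar X)=0$.

Pass to the limit in this equation, and apply a congruence to the $B$ block so that $\bar X_B=I$. With $A=X_B^a$ and $E=\kappa(W-I)/(\kappa+M)$, we obtain
$$(I+E)\bullet(A-I)=0,\qquad E\succeq0,\qquad\operatorname{tr}E\le\frac{n}{M+1}=\frac{n^2}\nu=:\rho.$$
The optimality condition of the analytic center is $A^{-1}\bullet(A-I)=0$. So the extreme eigenvalues of $A$ satisfy $a_-\le1\le a_+$, and
$$\operatorname{tr}(A+A^{-1}-2I)=E\bullet(I-A)\le\rho(1-a_-).$$
Thus $(1-a_-)^2/a_-\le\rho(1-a_-)$, which gives $a_-\ge1/(1+\rho)$. Then $(a_+-1)^2/a_+\le\rho^2/(1+\rho)$, which gives $a_+\le1+\rho$. $\square$

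The next theorem applies to (1), by Lemma 5.2.

**Theorem 7.2** *Let $n\ge4$ and $\beta>1$. Let $\Phi$ be any self-concordant function on $S^n_{++}$ that is nonincreasing along $S^n_+$ and satisfies $\Phi(sI)=O(\ln(1/s))$ as $s\downarrow0$. Then there is a problem for which $|X(\mu)-X^a|$ is not $O((\ln(1/\mu))^{-\beta})$.*

**Proof:** We show that one point is central for two nearby problems with different analytic centers. Consider matrices
$$X=\begin{bmatrix}Y&y\\y^T&z\end{bmatrix}\oplus\tau I_{n-3},$$
with $Y$ of order 2. For $w\in\mathbb R^2$, $S\in S^2_{++}$ and $0\ne v\in\mathbb R^2$, consider the problem
$$P(w,S,v):\quad\min\left\{z-2w^Ty+w^TYw:\ S\bullet Y=2,\ y-Yw=\tau v,\ X\succeq0\right\}.$$
A congruence that leaves $Y$ and $\tau$ unchanged reduces it to the case $w=0$. Its analytic center therefore has $Y=S^{-1}$.

Put $\ell=\ln(1/\mu)$, and suppose that the error is $O(\ell^{-\beta})$ for each of these problems. On a closed ball of parameters, the centers exist for all small $\mu$ and are continuous in the parameters. The closed sets on which $|Y(\mu)-S^{-1}|\le j\ell^{-\beta}$ for all $\mu\le1/j$, with $j$ large, cover the ball. By Baire's theorem,
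$$Y(\mu)=S^{-1}+O(\ell^{-\beta})\tag{21}$$
uniformly on some open set $\mathcal N$ of parameters. Congruences with $\begin{bmatrix}A&0\\a^T&1\end{bmatrix}\oplus I$ preserve the family and the hypotheses on $\Phi$. So we may assume that $\mathcal N$ contains a point $(0,I,v)$.

Let $X$ be the $\mu$-center of $P(0,I,v)$. Let $Z$ be the leading $3\times3$ block of $-\nabla\Phi(X)$, and let $\zeta$ be the trace of the other diagonal block. The optimality conditions are
$$Z=\begin{bmatrix}\lambda I&q\\q^T&1/\mu\end{bmatrix},\qquad2q^Tv+\zeta=0.$$
By (S1) and (S2), $\lambda>0$ and $\tau\zeta\ge1$. Hence $q^Tv<0$ and $\tau|q|\ge1/(2|v|)$.

We claim that $\lambda=O(\ell)$. Comparison with $(1-\mu)X^a+\mu X^0$, where $X^0$ is strictly feasible, gives $\Phi(X)=O(\ell)$. By (5), the smallest eigenvalue of $X$ is at least a fixed power of $\mu$, so $\Phi(X/2)=O(\ell)$ as well. The claim follows from
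$$2\lambda+z/\mu=-\Phi'(X)X\le2\left(\Phi(X/2)-\Phi(X)\right).$$

For $w\in\mathbb R^2$ define
$$\tilde q=q+\frac w{2\mu},\qquad S_w=I+\frac{\tilde qw^T+w\tilde q^T}\lambda,\qquad\tilde S=\frac{2S_w}{S_w\bullet Y},\qquad\tilde v=v-\frac{Yw}\tau.$$
In the coordinates that reduce $w$ to zero, $Z$ has the blocks $\lambda S_w$, $q+w/\mu$ and $1/\mu$. So $X$ is also the $\mu$-center of $P(w,\tilde S,\tilde v)$, provided that $S_w\succ0$, $\tilde v\ne0$ and $(q+w/\mu)^T\tilde v=q^Tv$. The last condition reads
$$w^TY(w-w^*)=0,\qquad w^*=\tau Y^{-1}v-\mu q.$$
In the inner product given by $Y$, this is the circle with diameter $[0,w^*]$. Since $Y\to I$ and $q^Tv<0$, we have $|w^*|\ge\tau|v|/2$ for small $\mu$.

Fix a small $\eta>0$. Follow the circle from $0$ in both directions until $|w|=\eta\tau$. The two endpoints make an obtuse angle at the origin, so they cannot both lie within $30^\circ$ of $-q$. At one of them, therefore, $|\tilde q|\ge|q|/2$.

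The two eigenvalues of $S_w$ lie on either side of 1 and differ by $2|\tilde q||w|/\lambda$. At that endpoint the difference is at least $\eta/(2|v|\lambda)\ge c_0/\ell$, with $c_0>0$ independent of $\mu$. By continuity, it equals $c_0/\ell$ at some point $w$ of the arc.

If $\eta$ is small enough, then $(w,\tilde S,\tilde v)\in\mathcal N$ for this $w$ and all small $\mu$. Applying (21) to both problems gives $\tilde S=I+O(\ell^{-\beta})$. But the eigenvalues of $\tilde S$ differ by $(c_0+o(1))/\ell$. This contradicts $\beta>1$. $\square$

## 8 Concluding remarks

The failure found in [9] and [10] is shared by every barrier with a finite parameter on $S^n_+$, $n\ge4$. It disappears if we keep self-concordance and ask only for logarithmic growth, and this is still enough for the classical iteration bound. We close with some remarks on the scope of these results.

- Theorem 4.1 excludes a description of the limit in terms of the objective, the primal optimal set, the dual optimal slacks and the optimal partition. It does not exclude a description that uses all the constraint data, which the question in [10] also allows.
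- A dual semidefinite program has the form $(P)$ in its slack matrix. If its objective is nonconstant, Theorem 6.1 applies to it separately and yields the dual analytic center.
- Theorem 6.2 counts exact Newton steps and measures accuracy by the gap. It makes no claim about bit complexity or practical performance.
- For $n\ge4$ and functions as in Theorem 7.2, the best exponent $\beta$ in the rate $(\ln(1/\mu))^{-\beta}$ lies between $1/6$ and $1$. We do not know its value.
- Theorem 4.2(b) uses semialgebraicity only to find a point of positive curvature. We do not know whether the characterization holds for all proper cones.
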